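# coVariance Neural Networks are Complete and Optimal for Stable Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A coVariance neural network (VNN) is a graph neural network whose graph is a covariance matrix. VNNs are stable where principal component analysis (PCA) is not, but it has been unclear what they give up in return. We prove a converse to their stability. For every spectrum and a generic eigenbasis, every permutation-equivariant map that is $K$-stable in operator norm lies within mean squared error $4K^2/L$ of an $L$-layer VNN. The size of this VNN does not depend on the dimension, and its only extra inputs are finitely many outlying principal components. We then consider spiked Gaussian data with sample size proportional to the dimension, possibly smaller than it. Up to $4K^2/L$, a VNN on the sample covariance matrix predicts every stable target as accurately as any estimator, and one labelled sample suffices to train it. The proofs rest on an influence theorem for maps that are Lipschitz in operator norm.

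## 1 Introduction

Sihag, Mateos, McMillan and Ribeiro [1] introduced VNNs as an alternative to PCA-based learning. A VNN alternates polynomials of a covariance matrix with pointwise nonlinearities. They showed that its output is stable to errors in the sample covariance matrix, whereas principal components with close eigenvalues are not.

### 1.1 Stability and its Converse

Stability alone does not justify an architecture, since a constant map is also stable. A stable filter cannot separate close eigenvalues, and message passing cannot compute all equivariant functions of a graph [5]. Two questions therefore remain.

1. Can another stable method compute something that a VNN cannot?
2. Can an unstable method, with access to every sample eigenvector, predict more accurately?

The second question matters most when the sample size $n$ is comparable to the dimension $m$. The sample covariance matrix is then inconsistent, and perturbation bounds do not tend to zero.

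### 1.2 Contributions

**Completeness of VNNs:** For generic eigenbases, VNNs supplied with the outlying principal components approximate all stable equivariant maps (Theorem 2). The map is not assumed to be iterative, polynomial or efficiently computable. It depends on order $m^2$ variables, yet the network has bounded size.

**Optimality of VNNs:** In the spiked Gaussian model with $m/n\to\gamma\in(0,\infty)$, these networks attain the Bayes risk of every stable task up to $4K^2/L$ (Theorem 3). Competing estimators are unrestricted. Training on one labelled sample finds such a network (Corollary 1).

**Influential directions:** An operator-norm Lipschitz map of a Gaussian matrix is nearly constant unless some fixed direction has a large influence on it (Theorem 1).

### 1.3 Related Work

**VNNs:** Existing theory establishes stability and transferability [1, 2], following the analysis of graph neural networks in [4]; see the tutorial [3]. These results compare a network with itself on another matrix. We know of no earlier converse, and no comparison with all estimators.

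**Universality:** Universal graph architectures use higher-order tensors, node identifiers or random features [6, 7, 8]. We keep the filter architecture of [1] and use stability to bound its size.

**Message passing on random matrices:** Montanari and Wein [9] reduce constant-degree polynomial estimators to approximate message passing in rank-one estimation; see also [10]. Diagram expansions describe first-order methods [11, 12], and [13] proves optimality within a class of iterative algorithms. Those works start from an algebraic or algorithmic description of the method. Our hypothesis is a norm inequality, and we approximate the output vector itself.

**Shrinkage:** For linear targets, Theorem 3 is close to the nonlinear shrinkage theory of Ledoit and Péché [14].

**Techniques:** Theorem 1 is in the spirit of Kahn–Kalai–Linial [15] and of Austin's theorem on $\ell_\infty$-Lipschitz functions [16]. Its proof iterates a noncommutative Khintchine inequality as in [17]. We also use the conditioning method of [18, 19] and the two-resolvent approach to eigenvector overlaps of [20]. Lemma 3 is modelled on the asymptotics of spherical functions [21].

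## 2 coVariance Neural Networks and Stable Tasks

We write $\|\cdot\|$ for the Euclidean and operator norms. We set $\langle y,y'\rangle_m=y^{\sf T}y'/m$, with norm $\|y\|_m$, and $\tau={\rm tr}/m$. For a random vector, $\|y\|_{L^2}^2=\mathbb E\|y\|_m^2$.

**Definition 1 (VNN).** An $L$-layer VNN on $C$ takes input signals $x^0_g$, one of which is the all-ones vector $\mathbf 1$, and computes
$$x^\ell_f=\sigma\Big(\sum_g h^\ell_{fg}(C)x^{\ell-1}_g\Big)\quad(1\le\ell\le L),\qquad \Phi=\sum_g h^{L+1}_g(C)x^L_g .$$
Here $\sigma$ is the ReLU and the filters $h$ are polynomials. The VNN has *size at most $N$* if all widths, degrees and absolute values of coefficients are at most $N$.

**Definition 2 (Stable Task).** Let $F(C,x)\in\mathbb R^m$ be defined for $0\preceq C\preceq I$ and $\|x\|_m\le1$. We call $F$ *$K$-stable* if $F(\Pi C\Pi^{\sf T},\Pi x)=\Pi F(C,x)$ for all permutation matrices $\Pi$, and
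$$\|F(C,x)\|_m\le K,\qquad \|F(C,x)-F(C',x')\|_m\le K\max\{\|C-C'\|,\|x-x'\|_m\}.$$
We extend $F$ to all $x$ by projecting $x$ onto the unit ball.

Every VNN with inputs $\mathbf 1,x$ is stable, with $K$ depending only on its depth and size, because $\|C^k-C'^k\|\le k\|C-C'\|$. Another example is the elastic-net map $\arg\min_\beta\{\frac12\beta^{\sf T}(C+I)\beta-x^{\sf T}\beta+\|\beta\|_1\}$.

**Definition 3 (Generic Model of Order $r$).** Let $C=V\Lambda V^{\sf T}$ with arbitrary eigenvalues $\lambda_j\in[0,1]$. At most $r$ eigenvectors $v_j$ are prescribed, with entries bounded by $r/\sqrt m$. Subject to this, $V$ is uniform on the orthogonal group $O(m)$. The signal is $x=V\tilde x$. Its coVariance Fourier transform $\tilde x$ is either a fixed vector with $\|\tilde x\|_m\le1$, or $\mathcal N(0,\Lambda)$ independently of $V$.

The prescribed eigenvectors model structured factors. In the Gaussian case, $x$ is a sample with covariance $C$.

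## 3 Completeness Analysis

### 3.1 Influential Directions

Let $G$ be a $p\times q$ standard Gaussian matrix. The influence matrices of a Lipschitz map $\phi:\mathbb R^{p\times q}\to\mathbb R^m$ are
$$\mathcal I_{\sf L}=\sum_{i=1}^m\mathbb E[\nabla\phi_i\nabla\phi_i^{\sf T}],\qquad \mathcal I_{\sf R}=\sum_{i=1}^m\mathbb E[\nabla\phi_i^{\sf T}\nabla\phi_i].$$

**Theorem 1 (Influential Directions).** *For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for all $p,q,m$. If $\|\phi(G)-\phi(G')\|\le\|G-G'\|/\sqrt m$ for all $G,G'$, and $\|\mathcal I_{\sf L}\|,\|\mathcal I_{\sf R}\|\le\delta$, then $\mathbb E\|\phi-\mathbb E\phi\|^2\le\varepsilon$.*

*Proof.* See Appendix A. ∎

The operator norm is essential. The map ${\rm diag}(G)/\sqrt m$ obeys the same bound in Frobenius norm, but it has influences $1/m$ and variance $1$.

### 3.2 Completeness of coVariance Neural Networks

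**Theorem 2 (Completeness of VNNs).** *For all $K,L,r$ there is $N$ with the following property. Consider a generic model of order $r$ in dimension $m\ge N$ and a $K$-stable task $F$. There are a set $J$ of at most $N$ indices and an $L$-layer VNN $\Phi$ on $C$, of size at most $N$ and with inputs $\mathbf 1$, $x$, $(\sqrt m\,v_j)_{j\in J}$, such that*
$$\mathbb E\|F(C,x)-\Phi\|_m^2\le 4K^2/L .$$
*Each $j\in J$ is either prescribed or an outlier, meaning that at most $N$ eigenvalues lie within $1/(20\sqrt L)$ of $\lambda_j$.*

*Proof.* See Appendix B. ∎

Equivariance forces the influential directions of $F$ to be pointwise functions of the features computed so far. One more layer explores all these directions. The total influence is bounded, so the approximation can fail for only a bounded number of layers.

**Necessity of outlying components:** Order the eigenvalues decreasingly and let $F=(\lambda_1-\lambda_2)\sqrt m\,|v_1|$, with entrywise absolute values. This task is stable by the Davis–Kahan theorem. Take $C=vv^{\sf T}$ with $v$ uniform, and $x=0$. Since $\|C\mathbf 1\|_m\to0$, a VNN of bounded size without the input $\sqrt m\,v$ returns a nearly constant vector. The entries of $F$ are asymptotically half-normal.

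**Necessity of genericity:** Let $C$ project onto the mean-zero vectors supported on the first half of the coordinates, and let $x=\mathbf 1$. There are no outliers, and every VNN returns a multiple of $\mathbf 1$. The $1$-stable task ${\rm diag}(C)$ is at distance $\frac12-\frac1m$ from these vectors.

## 4 Optimality Analysis

Now $C$ is unknown. We observe independent samples $x_1,\dots,x_n\sim\mathcal N(0,C)$ and form
$$\hat C_n=\frac1n\sum_{k=1}^n x_kx_k^{\sf T}=\sum_{i=1}^m w_iu_iu_i^{\sf T},\qquad w_1\ge\dots\ge w_m .$$
The eigenbasis $U=(u_i)$, including its signs, is chosen uniformly among the possible ones. The target is $F(C,x_1)$. A new input is handled by adding it to the sample.

**Assumption:** $m/n\to\gamma\in(0,\infty)$ and $V$ is uniform on $O(m)$. The eigenvalues lie in $[0,1]$, and their empirical law converges to a law $\nu$ with support in $(0,1]$. The $r\ge0$ largest are constants $\alpha_1>\dots>\alpha_r>\max{\rm supp}\,\nu$. The distance of the others to ${\rm supp}\,\nu$ tends to zero uniformly.

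Let $r'\le r$ be the number of sample eigenvalues that separate from the bulk, as specified in (F3) of Appendix C.

**Theorem 3 (Optimality of VNNs).** *Under the Assumption, for all $K,L$ there is $N$ such that the following holds. For any $K$-stable tasks $F_m$, $m\ge N$, there are $L$-layer VNNs $\Phi_m$ on $\hat C_n$, of size at most $N$ and with inputs $\mathbf 1,x_1,\sqrt m\,u_1,\dots,\sqrt m\,u_{r'}$, that satisfy, with $F=F_m(C,x_1)$,*
$$\mathbb E\|\Phi_m-F\|_m^2\le\inf_\Psi\mathbb E\|\Psi-F\|_m^2+4K^2/L,\tag{1}$$
$$\sup_\Psi\ \mathbb P\big(\|\Phi_m-F\|_m^2>\|\Psi-F\|_m^2+4K^2/L\big)\to0 .\tag{2}$$
*Here $\Psi$ ranges over all measurable functions of the samples.*

**Corollary 1 (Training on One Sample).** *Let $\hat\Phi$ minimize $\|\Phi-F_m(C,x_1)\|_m$ over these networks of size at most $N$, on a single dataset. With probability tending to one, the risk of $\hat\Phi$ on an independent draw of $C$ and the samples satisfies (1).*

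*Proof.* See Appendix C for both statements. ∎

**Comparison with PCA:** The competitor $\Psi$ may know $F_m$ and $\Lambda$, use every sample eigenvector, and run for unlimited time. By (2), it cannot beat the VNN by more than $4K^2/L$ on a nonvanishing fraction of instances. Beyond the $r'$ separated components, resolving individual eigenvectors has no asymptotic value.

## 5 Conclusions

On generic covariance matrices, stability and equivariance lead to the VNN architecture, supplemented by outlying principal components. In the spiked Gaussian model, this architecture is also statistically optimal. The depth in our results is explicit, but the size $N$ comes from a compactness argument. The weights depend on the spectrum and the signal model, and Theorem 3 uses Gaussian samples. Explicit size bounds and other sampling laws remain open.

## A Influential Directions

Let ${\rm He}_d(G)$ be the $d$-th Hermite tensor, and put
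$$T_d=\mathbb E[\phi\otimes{\rm He}_d(G)]=\mathbb E[\nabla\phi\otimes{\rm He}_{d-1}(G)].$$
Tensors carry the Euclidean norm. Each $\nabla\phi_i$ has Frobenius norm at most $m^{-1/2}$, so
$$\mathbb E\|\phi-\mathbb E\phi\|^2=\sum_{d\ge1}\frac{\|T_d\|^2}{d!},\qquad \sum_{d\ge1}\frac{\|T_d\|^2}{(d-1)!}={\rm tr}\,\mathcal I_{\sf L}={\rm tr}\,\mathcal I_{\sf R}\le1 .\tag{3}$$

Fix $d$ and write $T=T_d$. This tensor has an output index and $d$ *slots*, each consisting of a row index and a column index. A *branch of size $j$* consists of $j$ whole slots and one index of another slot, called its *loose index*. For a set $A$ of indices, $\|S\|_A$ is the operator norm of the tensor $S$, flattened with $A$ on one side.

**Lemma 1.** *For every tensor $S$ of the same shape as $T$ and every slot $s$,*
$$\langle T,S\rangle^2\le c_d\,\|S\|\max_A\|S\|_A,$$
*where $A$ ranges over the branches with loose index in $s$.*

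*Proof.* Let $\xi\sim\mathcal N(0,I_m)$ be independent of $G$, and let $k=d-1$. Contract the output index of $S$ with $\xi$, and the slots other than $s$ with ${\rm He}_k(G)$. This gives a $p\times q$ matrix $M$ with
$$\langle T,S\rangle=\mathbb E\big\langle\nabla\langle\xi,\phi\rangle,M\big\rangle .$$
By duality, $\nabla\langle\xi,\phi\rangle$ has trace norm at most $\|\xi\|/\sqrt m$. Hence $\langle T,S\rangle^4\le\mathbb E\|M\|_4^4$, where $\|\cdot\|_4$ is the Schatten norm.

For $k\ge1$, write $G=(G_1+\dots+G_k)/\sqrt k$ with independent standard $G_i$. Then ${\rm He}_k(G)=k^{k/2}\,\mathbb E[G_1\otimes\dots\otimes G_k\mid G]$. By Jensen's inequality, we may replace ${\rm He}_k(G)$ by $G_1\otimes\dots\otimes G_k$ at the cost of a constant.

For independent standard Gaussians $g_j$, Wick's formula and ${\rm tr}(X^2)\le{\rm tr}(XX^{\sf T})$ give
$$\mathbb E\Big\|\sum_j g_jA_j\Big\|_4^4\le\big\|[A_1\ A_2\ \cdots]\big\|_4^4+2\big\|[A_1^{\sf T}\ A_2^{\sf T}\ \cdots]\big\|_4^4 .$$
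Apply this successively to $\xi,G_1,\dots,G_k$. We obtain at most $2^d$ flattenings of $S$, each splitting slot $s$ and no other slot. The side without the output index is a branch $A$. The fourth power of the Schatten norm of this flattening is at most $\|S\|^2\|S\|_A^2$. ∎

### Proof of Theorem 1

Consider a sequence of maps whose influence matrices tend to zero in norm. By (3), it suffices to prove $\|T\|\to0$ for each fixed $d$. By Lemma 1 with $S=T$, it suffices to prove $\|T\|_A\to0$ for every branch $A$. We use induction on its size $j$.

Contracting a row index of $T$ with a unit vector $u$ gives a Hermite coefficient of $u^{\sf T}\nabla\phi$. Its squared norm is at most $(d-1)!\,u^{\sf T}\mathcal I_{\sf L}u$. The same holds for columns, which settles $j=0$.

For $j\ge1$, write $\|T\|_A=\langle T,a\otimes b\rangle$, with unit tensors $a$ on $A$ and $b$ on its complement. Choose a whole slot $s\subset A$. A branch $A^*$ with loose index in $s$ cuts $A$ into two parts. The part $A'$ without the loose index of $A$ is a branch of size less than $j$. Moreover, $\|a'\otimes b\|_{A^*}\le\|a'\|_{A'}$ for every tensor $a'$ on $A$.

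Fix $\eta>0$ and start from $a'=a$. Whenever $\|a'\|_{A'}>\eta$ for one of these $A'$, subtract the top singular component of that flattening. Each step lowers $\|a'\|^2$ by more than $\eta^2$. We end with
$$a=a'+\sum_{l\le\eta^{-2}}a_l,$$
where all $\|a'\|_{A'}\le\eta$, and each $a_l$ has norm at most one and is a product across some $A'$.

By induction, $|\langle T,a_l\otimes b\rangle|\le\|T\|_{A'}\to0$. By Lemma 1, $\langle T,a'\otimes b\rangle^2\le c_d\eta$. Thus $\limsup\|T\|_A^2\le c_d\eta$ for every $\eta$. ∎

## B Completeness of VNNs

From now on $K=1$, by scaling, and limits are taken as $m\to\infty$. We use two standard facts about Haar measure [22].

* A $c$-Lipschitz real function on $SO(m)$ has variance $O(c^2/m)$.
* Suppose finitely many random vectors lie in a subspace of bounded codimension, their joint law is invariant under its rotations, and their normalized Gram matrix converges to a constant. Then they can be coupled, within $o(1)$ in $\|\cdot\|_m$, to the columns of a matrix with i.i.d. Gaussian rows.

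**Lemma 2.** *Let $P_1,\dots,P_k$ be a uniformly random orthogonal decomposition of a subspace $\mathcal V\subset\mathbb R^m$, with ranks $m_a$ and $m_k\ge pm$. Generate it from a Gaussian map $G:\mathbb R^q\to\mathcal V$, where $q=m_1+\dots+m_{k-1}$, by applying Gram–Schmidt to consecutive blocks of columns. Let $f$ be a function of the decomposition with $\|f\|_m\le1$, which changes by at most $\|R-I\|$ in $\|\cdot\|_m$ under a rotation $R$.*

*There is a function $\chi$ of the singular values of $G$, equal to one with probability tending to one, such that $\phi=\chi f/\sqrt m$ is $c/\sqrt m$-Lipschitz in operator norm, with $c=c(k,p)$. Moreover, $\|\mathcal I_{\sf R}\|\le c^2/\min_a m_a$.*

*Proof.* The least singular value $s(G)$ is at least $\sqrt{\dim\mathcal V}-\sqrt q-t$ with probability at least $1-e^{-t^2/2}$ [23]. Also $\sqrt{\dim\mathcal V}-\sqrt q\ge p\sqrt m/2$. Let $\chi$ increase linearly from $0$ to $1$ as $s(G)$ goes from $p\sqrt m/8$ to $p\sqrt m/4$.

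Write a velocity as $\dot G=MG$ with $\|M\|\le\|\dot G\|/s(G)$. Put $M_-=\sum_{a>b}P_aMP_b$ and $A=M_--M_-^{\sf T}$. The matrix $M-A$ preserves the range of each $P_1+\dots+P_a$. So the decomposition moves by the infinitesimal rotation $A$, and $\|A\|\le2k\|M\|$. This gives the Lipschitz bound.

Finally, $\phi$ is invariant under right rotations within each block of columns. Hence $\mathcal I_{\sf R}$ is scalar on each block, and its trace is at most $c^2$. ∎

Fix a partition $\{1,\dots,m\}=I_0\cup I_1\cup\dots\cup I_k$, with $k$ and $|I_0|$ constant and $|I_a|/m\to p_a>0$ for $a\ge1$. Let $E_a$ be the coordinate projections and $\mathbb H=\prod_{a\ge1}O(I_a)$. Call $f:O(m)\to\mathbb R^m$ *admissible* if
$$\|f\|_m\le1,\quad\|f(V)-f(V')\|_m\le\|V-V'\|,\quad f(\Pi VQ)=\Pi f(V)$$
for all permutations $\Pi$ and all $Q\in\mathbb H$. Such an $f$ depends only on the columns in $I_0$ and the projections $P_a=VE_aV^{\sf T}$.

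Let $V$ be as in Definition 3, with its prescribed columns in $I_0$. We run networks on $C=V\tilde CV^{\sf T}$, with inputs $\mathbf 1$ and the columns of $V\tilde X$. Here $\tilde C$ is symmetric and $(\tilde C,\tilde X)$ is independent of $V$. We assume that $\|\tilde C\|+\|\tilde X\|/\sqrt m$ has bounded moments of all orders, and is below a constant with probability tending to one.

A sequence of random vectors $y$ is *$t$-computable* if, for every $\eta>0$, some $t$-layer VNN independent of $m$ has $\limsup\|y-\Phi\|_{L^2}\le\eta$. Linear combinations and polynomial filters preserve this property.

**Proposition 1.** *Assume that*

*(H1) $\sqrt m\,Ve_j$ is $0$-computable for each $j\in I_0$;*

*(H2) $\inf_h\limsup\mathbb E\,\tau[(h(\tilde C)-E_a)^2]=0$ for each $a\ge1$, where $h$ ranges over polynomials.*

*Then for admissible $f$, $L\ge1$ and $0<\delta<1/2$, along a subsequence there is an $L$-computable $y$ with*
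$$\limsup\|f(V)-y\|_{L^2}\le\frac{\pi}{2\sqrt L}+2\delta .$$

*Proof.* **Construction of the features:** We build matrices $Y_t$, each with a fixed number of columns spanning a space $S_t$, such that:

1. The columns are $t$-computable and $Y_t^{\sf T}Y_t/m\to I$ in probability. Each is a column from (H1) or lies in the range of a specified $P_a$.
2. The empirical law of the rows converges in probability, in quadratic Wasserstein distance, to a deterministic law $\mu_t$.
3. Given $Y_t$, the law of $V$ is invariant under left multiplication by $O(S_t^\perp)$.

Along a subsequence, $Y_0=(\sqrt m\,Ve_j)_{j\in I_0}$ has these properties.

Given $Y_t$, partition the space of its rows into finitely many $\mu_t$-continuity sets of positive mass, with mean squared quantization error below $\delta^2$. This divides the $m$ coordinates into classes. Let $B$ be the space of vectors that are constant on each class.

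Networks with one hidden layer and activation $\sigma(s)-\sigma(s-1)$ are bounded, Lipschitz and dense in $L^2(\mu_t)$ [24]. Hence the class indicators are $(t+1)$-computable.

With probability tending to one, every class has at least half its limiting proportion, and every unit vector of $S_t$ is within $\delta$ of $B$. We work on this event. Off it, we set the new columns to zero, which affects all estimates by $o(1)$.

Put $D=B\cap S_t^\perp$. In terms of class values, $D$ is the null space of a linear system whose coefficients converge to a system of full rank. So $D$ has a $\langle\cdot,\cdot\rangle_m$-orthonormal basis $(d_j)$, determined by $Y_t$, whose class values converge. Each $d_j$ is therefore $(t+1)$-computable. Define
$$Y_{t+1}=\big(Y_t,\ (P_ad_j/\sqrt{p_a})_{a,j}\big).$$

The vector $d_j$ is unchanged by $V\mapsto VQ$ for $Q\in\mathbb H$. Thus the second moment matrix of $V^{\sf T}d_j$ is scalar on each $I_a$, and it vanishes on $I_0$. It follows that
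$$\|(h(C)-P_a)d_j\|_{L^2}^2\le\max_{b\ge1}\frac m{|I_b|}\;\mathbb E\,\tau[(h(\tilde C)-E_a)^2].$$
By (H2), the new columns are $(t+1)$-computable.

They are orthogonal to $S_t$, and property 3 gives $\langle d_j,P_ad_l\rangle_m\to p_a\delta_{jl}$. This proves property 1. The component of $P_ad_j$ in $D$ is $p_ad_j+o(1)$. Given $Y_t$, the remaining components are jointly invariant under $O((S_t\oplus D)^\perp)$, so the Gaussian coupling proves property 2. The new columns transform equivariantly under this group. Conditioning on them leaves invariance under their stabilizer $O(S_{t+1}^\perp)$, which proves property 3. Note that $S_{t+1}\supset S_t\oplus D$, since $\sum_aP_ad_j=d_j$.

**The influence budget:** For skew-symmetric $A$, let $\partial_Af(V)=\frac{d}{ds}f(e^{sA}V)|_{s=0}$. Write $e\wedge e'=ee'^{\sf T}-e'e^{\sf T}$. With an orthonormal basis $(e_i)$ of $S_t^\perp$, set
$$\mathcal E_t=\frac1m\,\mathbb E\sum_{i<j}\|\partial_{e_i\wedge e_j}f\|_m^2 .$$
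The map $A\mapsto\partial_Af$ exists almost everywhere. It has rank at most $m$, and norm at most one when the $e_i\wedge e_j$ are declared orthonormal. Hence $1\ge\mathcal E_0\ge\mathcal E_1\ge\dots\ge0$. Along a subsequence, some fixed $t<L$ satisfies
$$\mathcal E_t-\mathcal E_{t+1}\le1/L .$$
We fix this $t$, with its spaces $B$ and $D$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid Y_t]$.

Let $\tilde S$ be the projection of $S_t$ onto $B$, so that $B=\tilde S\oplus D$. Rotation through the principal angles gives an orthogonal $R$ with $R\tilde S=S_t$, $R|_D=I$ and $\|R-I\|\le2\delta$.

Let $g=(g_j)$ be a uniform orthonormal frame in $(S_t\oplus D)^\perp$. Put $A_g=\sum_j(d_j/\sqrt m)\wedge g_j$ and $Q_g=e^{\pi A_g/2}$. The rotation $Q_g$ exchanges $D$ with a random subspace. Define
$$\bar f=\mathbb E_gf(Q_gV),\qquad\tilde f=\mathbb E_gf(R^{\sf T}Q_gV).$$
Then
$$f-\mathbb E_t\tilde f=\underbrace{f-\bar f}_{\text{Term 1}}+\underbrace{\bar f-\tilde f}_{\text{Term 2}}+\underbrace{\tilde f-\mathbb E_t\tilde f}_{\text{Term 3}} .\tag{4}$$

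**Analysis of Term 1:** Integrate along $s\mapsto e^{sA_g}V$, which preserves the conditional law of $V$. Cross terms between different $j$ vanish by the sign symmetry of $g$. Therefore
$$\|f-\bar f\|_{L^2}^2\le\frac{\pi^2}4\,\mathbb E\|\partial_{A_g}f\|_m^2\le\frac{\pi^2}4(\mathcal E_t-\mathcal E_{t+1})+o(1)\le\frac{\pi^2}{4L}+o(1).$$

**Analysis of Term 2:** Its norm is at most $\|R-I\|\le2\delta$.

**Analysis of Term 3:** Put $\tilde V=R^{\sf T}V$. Then $\tilde f=\mathbb E_{g'}f(Q_{g'}\tilde V)$, where $g'=R^{\sf T}g$ is a uniform frame in $B^\perp$. Given $Y_t$, the projections $R^{\sf T}P_aR$ are fixed on $\tilde S$ and form a uniform decomposition of $\tilde S^\perp=D\oplus B^\perp$.

Let $\Gamma$ be the group of permutations that preserve every class. It fixes $B$ pointwise and preserves the conditional laws of $\tilde V$ and $g'$. So $\tilde f$ is $\Gamma$-equivariant, and $\mathbb E_t\tilde f\in B$.

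Let $\phi$ be the map that Lemma 2 associates with $f(\tilde V)$. The map associated with $\tilde f$ is $\tilde\phi(G)=\mathbb E_{g'}\phi(Q_{g'}G)$, and $\|\mathcal I_{\sf R}(\tilde\phi)\|=O(1/m)$. For a unit $u\in D$, the vector $Q_{g'}u$ is uniform on the sphere of $B^\perp$. By Jensen's inequality,
$$u^{\sf T}\mathcal I_{\sf L}(\tilde\phi)u\le\mathbb E_{g'}\big[(Q_{g'}u)^{\sf T}\mathcal I_{\sf L}(\phi)\,Q_{g'}u\big]\le c^2/\dim B^\perp .$$

On $B^\perp$, the matrix $\mathcal I_{\sf L}(\tilde\phi)$ commutes with $\Gamma$. This space is the sum of the standard irreducible representations of the symmetric groups of the classes. So every eigenspace has dimension at least the smallest class size minus one. The trace is at most $c^2$, and hence every eigenvalue is $O(1/m)$.

Thus $\|\mathcal I_{\sf L}(\tilde\phi)\|=O(1/m)$. By Theorem 1, Term 3 tends to zero in $L^2$.

**The readout:** Let $P_B$ be the projection onto $B$. By (4),
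$$\limsup\|f-P_Bf\|_{L^2}\le\pi/(2\sqrt L)+2\delta .$$
It remains to show that $\langle f,\mathbf 1_c\rangle_m$ has vanishing variance for each class indicator $\mathbf 1_c$. The class values of $P_Bf$ then converge along a subsequence, so $P_Bf$ is $L$-computable.

This variable depends only on $V$, so we may condition on $(\tilde C,\tilde X)$. It is invariant under a reflection in $\mathbb H$, so we may also fix $\det V$. It is arbitrarily close in mean square to $\langle f,\Phi\rangle_m$ for a fixed VNN $\Phi$. The latter is Lipschitz in $V$, so its expected conditional variance is $O(1/m)$. ∎

### Proof of Theorem 2

If the theorem fails, there is a counterexample with $m\ge N$ for every $N$. We find one VNN that works along a subsequence, which is a contradiction. We pass to subsequences freely.

**Rounding the spectrum:** The measures $\frac1m\sum_j\delta_{\lambda_j}$ and $\frac1m\sum_j\tilde x_j^2\delta_{\lambda_j}$ converge in probability to deterministic limits. Put $\theta=1/(20\sqrt L)$. Cut $[0,1]$ into intervals with lengths in $(\theta,2\theta)$, avoiding the atoms of both limits.

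The number of eigenvalues in each interval is either constant or tends to infinity. Call intervals of the second kind *crowded*. Attach each uncrowded interval to a crowded neighbour, if it has one. Let $J$ contain the prescribed indices and the indices in the uncrowded intervals left over. Then $J$ satisfies the conditions of the theorem for large $N$.

The remaining indices form groups of diverging size, one for each enlarged interval. Move their eigenvalues to the midpoints of these intervals. This gives $\Lambda_0$ with $\|\Lambda-\Lambda_0\|\le3\theta$.

**Aligning the signal:** The numbers $\tilde x_j/\sqrt m$, $j\in J$, converge to constants, as do the $\|\cdot\|_m$-norms of the parts of $\tilde x$ in each group. In each group with a positive limit, rotate the columns of $V$ so that the first is parallel to that part of $x$. The resulting matrix $V'$ has the law of $V$ and is independent of $\tilde x$.

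Let $I_0$ consist of $J$ and these first indices. Then $x=V'\tilde x_0+o(1)$ for a deterministic $\tilde x_0$ supported on $I_0$, with $\|\tilde x_0\|_m\le1$. Put
$$f(V')=F(V'\Lambda_0V'^{\sf T},V'\tilde x_0).\tag{5}$$
This map is $1$-Lipschitz, because $\|\Lambda_0-I/2\|\le1/2$. It is within $3\theta+o(1)$ of $F(C,x)$ in $L^2$.

**Removing small groups:** Delete $I_0$ from the groups, and merge all groups of size $o(m)$ into one group of size proportional to $m$. Average $f$ over rotations of the merged columns.

To bound the change, apply Lemma 2 on the span of these columns. There $q=o(m)$ and $\|\mathcal I_{\sf R}\|\to0$. For a unit $u$, the number $u^{\sf T}\mathcal I_{\sf L}u$ is a sum of $q$ squared directional derivatives, so it is at most $qc^2/m\to0$. By Theorem 1, the averaging changes $f$ by $o(1)$ in $L^2$. The averaged map is admissible.

**Applying Proposition 1:** Polynomials approximate the indicators of the intervals in $L^2$ of both limiting measures. This gives (H2). It also gives (H1), since the columns in $J$ are inputs and the other columns in $I_0$ are obtained by filtering $x-\sum_{j\in J}\tilde x_jv_j$. With $\delta$ small, we obtain a fixed VNN whose error in $L^2$ is eventually below $1.8/\sqrt L$, because $\pi/2+3/20<1.8$. ∎

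## C Optimality of VNNs

We first show that the correlation between two values of an admissible map depends on finitely many overlaps. For uniform $V$ and orthogonal $O$, put
$$\kappa(O)=\mathbb E\langle f(V),f(VO)\rangle_m .$$
Let $\omega(O)$ be the vector of the numbers $\tau(E_aOE_bO^{\sf T})$, $a,b\ge1$, and $O_{ij}$, $i,j\in I_0$.

**Lemma 3.** *For every $\varepsilon>0$ there is $c$ such that, for large $m$, all admissible $f$ and all $O,O'$,*
$$|\kappa(O)-\kappa(O')|\le\varepsilon+c\,\|\omega(O)-\omega(O')\| .$$

*Proof.* Every irreducible representation of $O(m)$ is labelled by a partition $\rho$ with at most $m/2$ rows. It occurs in $(\mathbb R^m)^{\otimes|\rho|}$, possibly after twisting by the determinant. The operator $-\sum_{i<j}\partial_{e_i\wedge e_j}^2$ acts on it by $\sum_i\rho_i(\rho_i+m-2i)$ [25]. By Chebyshev's sum inequality, this is at least $m|\rho|/2$.

As in Proposition 1, the Dirichlet energy of $f$ is at most $m$. So the components of $f$ with $|\rho|>d_0$ have total squared norm at most $2/d_0$.

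Decompose the rest of $f$ into orthogonal irreducible components for the right action. Each component is $\mathbb H$-invariant. For large $m$ no twist occurs, because each basis tensor then changes sign under the reflection of an unused coordinate in $I_1$. Thus, up to $2/d_0$, the function $\kappa(O)$ is a nonnegative combination, of total weight at most one, of terms $\langle S,O^{\otimes d}S\rangle$. Here $d\le d_0$ and $S$ is a unit $\mathbb H$-invariant tensor.

By the first fundamental theorem of invariant theory [25], the invariant tensors have the following spanning set, of bounded size. Choose a partial matching of the $d$ positions. Place some $E_a/\sqrt{|I_a|}$ on each pair, and some $e_j$ with $j\in I_0$ on each unmatched position.

For two such tensors, $\langle S,O^{\otimes d}S'\rangle$ factors over the components of the union of their matchings.

* An isolated position gives $O_{ij}$.
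* A common pair gives ${\rm tr}(E_aOE_bO^{\sf T})/\sqrt{|I_a||I_b|}$.
* A cycle with $e\ge4$ edges gives $O(m^{1-e/2})$.
* A path with $e\ge1$ edges gives $O(m^{-e/2})$.

Taking $O=I$ shows that the spanning set is asymptotically orthonormal. Hence $\kappa$ is, uniformly up to $2/d_0+o(1)$, a polynomial in $\omega$ with bounded degree and coefficients. ∎

Next we study the sample eigenvectors. Let $\mu$ be the limiting spectral law of $\hat C_n$. For $z=t+i\eta$ with $\eta>0$, put
$$R=(\hat C_n-z)^{-1},\qquad b=1-\gamma\int\frac{s\,d\mu(s)}{s-z},\qquad M=(bC-z)^{-1}.$$
Let $\psi(\alpha)=\alpha+\gamma\alpha\int s\,(\alpha-s)^{-1}d\nu(s)$. We use the following published facts, conditionally on $C$.

* **(F1)** ${\rm tr}[A(R-M)]\to0$ in probability for deterministic $A$ of bounded trace norm. Moreover $1+\gamma\tau(CM)\to1/b$, which is equivalent to $z=\psi(z/b)$ [26].
* **(F2)** $\mu$ has no atom in $(0,\infty)$, and $\mu(\{0\})=(1-1/\gamma)_+$. If $\psi'(\alpha_j)>0$, then $z/b\to\alpha_j$ as $z\to\psi(\alpha_j)$ [27].
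* **(F3)** Let $r'$ count the $j$ with $\psi'(\alpha_j)>0$. For $j\le r'$ we have $w_j\to\psi(\alpha_j)$, and these limits are distinct and exceed $\max{\rm supp}\,\mu$. Also $w_{r'+1}\to\max{\rm supp}\,\mu$ [28, 29].

If $\gamma\le1$, divide $\{1,\dots,m\}$ into $l$ consecutive blocks $\hat I_c$ of nearly equal size. If $\gamma>1$, divide $\{1,\dots,n\}$ in this way and add the kernel block $\hat I_{l+1}=\{n+1,\dots,m\}$.

**Lemma 4.** *(a) For $j\le r'$, $|u_j^{\sf T}v_j|$ converges in probability to a constant $c_j>0$. The maximum of $|u_i^{\sf T}v_j|$ over all other pairs with $j\le r$ tends to zero in probability.*

*(b) Let $P$ project onto the eigenvectors of $C$ with indices in a deterministic set. For every $\varepsilon>0$ and all large $l$, there are deterministic $\beta_c\in[0,1]$, possibly depending on $m$, with*
$$\limsup\ \mathbb E\,\frac1m\sum_c\sum_{i\in\hat I_c}(u_i^{\sf T}Pu_i-\beta_c)^2\le\varepsilon .$$

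*Proof.* By rotation invariance we may take $V=I$.

(a) By (F1), the measure $\sum_i(u_i^{\sf T}v_j)^2\delta_{w_i}$ converges to a law with Stieltjes transform $(b\alpha_j-z)^{-1}$. An atom at $t$ forces $b\alpha_j-z=O(\eta)$ as $\eta\to0$.

If $t>0$, this gives $z/b\to\alpha_j$. Hence $t=\psi(\alpha_j)$, and the mass is $\alpha_j\psi'(\alpha_j)/t$. By (F2), this atom is present exactly when $j\le r'$.

If $t=0$, then $b=O(\eta)$, so $\int(bs-z)^{-1}d\nu(s)$ has imaginary part of order $1/\eta$. Thus $\mu(\{0\})>0$ and $\gamma>1$. In that case the positive $w_i$ stay away from zero, and the basis of the kernel is uniform. Claim (a) now follows from (F3).

(b) Put $g_z=\tau(|M|^2CP)/\tau(|M|^2C)\in[0,1]$ and $A=P-g_zI$. Then $\tau(C\bar MAM)=0$.

Let $R_k$ be the resolvent with $x_k$ removed, and let $b_k=(1+x_k^{\sf T}R_kx_k/n)^{-1}$. Then $|b_k|\le|z|/\eta$, $b_k\to b$, and
$$x_k^{\sf T}R=b_kx_k^{\sf T}R_k,\qquad R=R_k-b_kR_kx_kx_k^{\sf T}R_k/n .$$
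Concentration of Gaussian quadratic forms gives, with an error tending to zero in mean,
$$\tfrac1m\,x_k^{\sf T}RA\bar RAMx_k=b\,\tau(MCRA\bar RA)-\gamma|b|^2\,\tau(CRA\bar R)\,\tau(C\bar RAM)+o(1).$$
The last trace tends to zero by (F1). Substitute $R=M+M(bC-\hat C_n)R$ for the first factor in $\tau(RA\bar RA)$, and average the display over $k$. The terms containing $b\,\tau(MCRA\bar RA)$ cancel, which leaves
$$\tau(RA\bar RA)=\tau(MA\bar RA)+o(1)\le\tau(|M|^2)+o(1).\tag{6}$$

Let $\chi:\mathbb R\to[0,1]$ be continuous with compact support in $(0,\infty)$. We have
$${\rm Im}\,M=|M|^2(\eta+|{\rm Im}\,b|\,C),\qquad|{\rm Im}\,b|=\gamma\int\frac{s\eta\,d\mu(s)}{|s-z|^2}.$$
For $t\in{\rm supp}\,\chi$, splitting the integral at $s=t/2$ gives
$$\lim\tau({\rm Im}\,M)=\int\frac{\eta\,d\mu(s)}{|s-z|^2}\le c_\chi(\eta+|{\rm Im}\,b|).$$
Since $C$ is bounded below, $\limsup\tau(|M|^2)$ is bounded uniformly in $\eta$.

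Now expand the left side of (6) in the basis $U$ and integrate against $\frac\eta\pi\chi(t)\,dt$. A residue calculation and the uniform continuity of $\chi$ give
$$\frac\eta\pi\,{\rm Re}\int\frac{\chi(t)\,dt}{(w_i-z)(w_j-\bar z)}=\chi(w_i)\frac{4\eta^2}{(w_i-w_j)^2+4\eta^2}+o_\eta(1),$$
uniformly as $\eta\to0$. The off-diagonal entries of $A$ do not depend on $z$, so they contribute at least $-o_\eta(1)$.

Let $\hat g$ be the convolution of $t\mapsto g_{t+i\eta}$ with the Poisson kernel of width $\eta$. It is deterministic and $O(1/\eta)$-Lipschitz. Jensen's inequality on the diagonal terms yields
$$\limsup\ \mathbb E\,\frac1m\sum_i\chi(w_i)\big(u_i^{\sf T}Pu_i-\hat g(w_i)\big)^2=o_\eta(1).$$

Choose $\chi$ equal to one on most of the positive part of $\mu$, then $\eta$ small, then $l$ large. The ordered $w_i$ converge in mean square to the quantiles of $\mu$, so (b) follows on the first $l$ blocks.

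On the kernel block, $u_i^{\sf T}Pu_i$ concentrates around its block average, because the basis is uniform. This average is asymptotically deterministic by (F1), since $-i\eta R(i\eta)$ approximates the kernel projection in normalized trace norm. ∎

### Proof of Theorem 3 and Corollary 1

Write $x=x_1$. As in Theorem 2, a uniform $N$ follows once we find a suitable fixed VNN along a subsequence of any sequence of tasks.

**The target:** Fix a small $\theta>0$. Group the eigenvalues other than the $\alpha_j$ into intervals of length at most $\theta$ and positive limiting mass. Let $P_a$ be the corresponding spectral projections. Construction (5) gives an admissible $f$ with
$$\|F-f(V')\|_{L^2}\le\theta+o(1).$$
The columns of $V'$ in $I_0$ are $v_1,\dots,v_r$ and the vectors $P_ax/\|P_ax\|$. Since $v_j^{\sf T}x/\sqrt m\to0$, the map $f$ does not depend on the signs of the $v_j$. We choose them so that $u_j^{\sf T}v_j\ge0$.

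**The coarse observation:** Let $\hat P_c$ project onto the $u_i$ with $i\in\hat I_c$ and $i>r'$. Form an orthogonal matrix $U'$ with distinguished columns $u_1,\dots,u_{r'}$ and $\hat P_cx/\|\hat P_cx\|$, $c\le l$. Complete it uniformly within the range of each $\hat P_c$.

The whole experiment is rotation invariant. So $U'$ is uniform and independent of $(U'^{\sf T}\hat C_nU',\,U'^{\sf T}x,\,U'^{\sf T}V')$.

The data matrix is also invariant under right rotations. Hence $u_i^{\sf T}x=\sqrt{w_i}\,\zeta_i$ for $w_i>0$, where $\zeta$ is independent of $\hat C_n$ and uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$. It follows that $\|\hat P_cx\|_m$ converges to a positive constant for $c\le l$, and that
$$\mathbb E\|U^{\sf T}x\|_\infty^2=o(m),\qquad\mathbb E\sum_i(u_i^{\sf T}x)^4=O(m).\tag{7}$$

By (F2), the blocks correspond asymptotically to disjoint sets of eigenvalues. Polynomials are dense in $L^2(\mu)$, so (H2) holds for $U'$. Filtering $x$ then gives (H1).

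The map $\check f(U')=\mathbb E[f(V')\mid U']$ equals $\mathbb E_Of(U'O)$, where $O=U'^{\sf T}V'$. It is admissible for the blocks of $U'$, since the completion was uniform. Proposition 1 gives a fixed $L$-layer VNN on $\hat C_n$ with
$$\limsup\|\Phi-\check f\|_{L^2}\le1.6/\sqrt L .\tag{8}$$

**The full observation adds nothing:** Let $\mathcal F$ be the $\sigma$-field generated by the samples, $U$ and $U'$, and put $\hat f=\mathbb E[f(V')\mid\mathcal F]$. Let $\mathcal B$ be either $\mathcal F$ or the $\sigma$-field of $U'$. Let $V''$ be a conditionally independent copy of $V'$ given $\mathcal B$. By rotation invariance,
$$\big\|\mathbb E[f(V')\mid\mathcal B]\big\|_{L^2}^2=\mathbb E\,\kappa(V'^{\sf T}V'').\tag{9}$$

Up to constant factors and $o(1)$, the entries of $\omega(V'^{\sf T}V'')$ are inner products between the two copies of the objects
$$Z=P_a,\qquad Z=P_ax,\qquad Z=\sqrt m\,v_j .$$
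We use the inner product $\tau(AB)$ for symmetric matrices and $\langle\cdot,\cdot\rangle_m$ for vectors.

Let $P_a^\circ$ be the off-diagonal part of $P_a$ in the basis $U$, and let $\bar P_a=\sum_c\beta_{ac}\hat P_c$, with coefficients from Lemma 4(b). Let $v_j^\circ$ be the component of $v_j$ orthogonal to $u_1,\dots,u_{r'}$, and set $c_j=0$ for $j>r'$. By Lemma 4, (7) and Cauchy–Schwarz, $Z=\bar Z+Z^\circ$ up to a root mean square error $O(\varepsilon^{1/4})+o(1)$, where respectively
$$(\bar Z,Z^\circ)=(\bar P_a,P_a^\circ),\qquad(\bar P_ax,P_a^\circ x),\qquad(\sqrt m\,c_ju_j,\sqrt m\,v_j^\circ).$$
Up to $o(1)$, the $\bar Z$ are functions of $U'$ and have deterministic inner products.

Given $\mathcal F$, the density of $C$ on its orbit is proportional to $\exp(-\frac n2{\rm tr}\,C^{-1}\hat C_n)$. Its law is therefore invariant under conjugation by $U{\rm diag}(\pm1)U^{\sf T}$. For any $y$ of norm at most one, the average of $\langle y,Z^\circ\rangle^2$ over these signs is at most
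$$2/m,\qquad2\|U^{\sf T}x\|_\infty^2/m,\qquad\max_{i>r'}(u_i^{\sf T}v_j)^2$$
in the three cases. All three bounds tend to zero in mean.

This applies when $y$ is $\mathcal F$-measurable, and also when $y$ comes from the other copy, which is conditionally independent of $V'$ given $\mathcal F$. So in each overlap we may replace first one copy of $Z$, and then the other, by $\bar Z$.

Consequently, $\omega(V'^{\sf T}V'')$ is within $O(\varepsilon^{1/4})+o(1)$ in mean of a deterministic vector. This vector is the same for both choices of $\mathcal B$. The constant in Lemma 3 does not depend on $l$. By that lemma and (9),
$$\|\hat f-\check f\|_{L^2}^2=\|\hat f\|_{L^2}^2-\|\check f\|_{L^2}^2$$
has arbitrarily small upper limit once $l$ is large.

**Proof of (1):** The optimal estimator is $\hat F=\mathbb E[F\mid\mathcal F]$, and the excess risk of $\Phi$ is $\|\Phi-\hat F\|_{L^2}^2$. Also $\|\hat F-\hat f\|_{L^2}\le\theta+o(1)$. With $\theta$ small and $l$ large, (8) gives networks of bounded size with
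$$\|\Phi_m-\hat F\|_{L^2}\le1.8/\sqrt L .\tag{10}$$
This proves (1), since $1.8^2<4$.

**Proof of Corollary 1:** Write the data matrix as $V\Lambda^{1/2}G$ with $V$ uniform and $G$ standard Gaussian. For $j\le r'$, realize the random sign of $u_j$ by requiring $u_j^{\sf T}Ve_j>0$.

By (F3), Lemma 4(a) and the Davis–Kahan theorem, the loss $\|\Phi-F\|_m$ is $O(1)$-Lipschitz in $(V,G/\sqrt m)$ on a set of probability tending to one. It is invariant under row permutations of $V$, so we may assume $\det V=1$. Extend it to a globally Lipschitz function and apply Haar and Gaussian concentration. Since all moments are bounded, the squared loss equals its mean up to $o(1)$ in probability.

A finite net of coefficients makes this uniform over networks of size at most $N$. The corollary follows from (10).

**Proof of (2):** Take $\mathcal B=\mathcal F$. Concentration on $O(m)$, using permutation invariance to fix the determinant, gives
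$$\langle f(V'),f(V'')\rangle_m-\kappa(V'^{\sf T}V'')\to0$$
in mean square. The overlap estimate holds for every $\varepsilon$, so by Lemma 3 the variance of this inner product tends to zero.

Let $\Sigma$ be the conditional covariance matrix of $f(V')/\sqrt m$ given $\mathcal F$. The Hoeffding decomposition gives
$$\mathbb E\,{\rm tr}\,\Sigma^2=\mathbb E\langle f(V')-\hat f,f(V'')-\hat f\rangle_m^2\le{\rm Var}\,\langle f(V'),f(V'')\rangle_m\to0 .$$
Since $\theta$ is arbitrary, $\mathbb E\langle F-\hat F,y\rangle_m^2\to0$ uniformly over $\mathcal F$-measurable $y$ with $\|y\|_m\le1$. Take $y$ to be the unit vector in the direction of $\Psi-\hat F$. Then, in probability and uniformly in $\Psi$,
$$\|\Psi-F\|_m^2\ge\|F-\hat F\|_m^2-\langle F-\hat F,y\rangle_m^2=\|F-\hat F\|_m^2-o(1).$$

By (10) at arbitrarily large depths, $\|F-\hat F\|_m$ is approximated in mean square by losses of VNNs. These concentrate, so it concentrates too. Using (10) once more, at depth $L$,
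$$\|\Phi_m-F\|_m^2\le\|F-\hat F\|_m^2+3.24/L+o(1)$$
in probability. The last two displays give (2). ∎
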